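# On-Line Learning of Rectangles in General Position: Linear in the Plane, Exhaustive from Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of arbitrarily rotated rectangles over the grid $\{0,\dots,n-1\}^d$, where $d$ is fixed and every hypothesis must itself be such a rectangle. For every $d\ge 6$ we prove that $\Omega(n^d)$ queries are needed, even if membership queries are allowed. Thus inspecting the entire domain is optimal up to a constant factor. For $d=2$ we show that $\Theta(n)$ counterexamples are necessary and sufficient, which answers a question of Maass and Turán. For $d=3,4$ we show that exhaustive search can be beaten by a power of $n$. The case $d=5$ remains open.

**Keywords.** on-line learning, equivalence queries, membership queries, rectangles, geometry of numbers

## 1. Introduction

This article asks how much harder it becomes to learn a rectangle when its orientation is unknown.

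We use the on-line model of Angluin (1988), in the notation of Maass and Turán (1994). A concept class $\mathcal C$ over a finite domain $X$ is given, and a target $C_T\in\mathcal C$ is hidden. In each step the learner names a hypothesis $H\in\mathcal C$. Unless $H=C_T$, it receives a *positive* counterexample from $C_T-H$ or a *negative* one from $H-C_T$. The worst-case number of counterexamples of the best learner is $\mathrm{LC}(\mathcal C)$. If membership queries "$x\in C_T$?" are also permitted and counted, we write $\text{LC-MEMB}(\mathcal C)$. Computation is free. Since a consistent learner never receives the same counterexample twice,

$$\text{LC-MEMB}(\mathcal C)\le \mathrm{LC}(\mathcal C)\le |X|.$$

A *box* is a set $\{x\in\mathbf R^d \mid \alpha_i\le\langle u_i,x\rangle\le\alpha_i' \text{ for } i=1,\dots,d\}$ whose *normals* $u_1,\dots,u_d$ form an orthonormal basis. Our domain is $X_n^d:=\{0,\dots,n-1\}^d$, and our concept class is

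$$\text{GP-BOX}_n^d:=\{B\cap X_n^d \mid B \text{ is a box}\}.$$

It contains $\emptyset$. Sides of length zero may be allowed, because a slight enlargement of a box adds no grid points.

Maass and Turán (1994) showed that axis-parallel boxes, halfspaces and balls require $\Theta(\log n)$ counterexamples in every fixed dimension. In contrast, they proved $\mathrm{LC}(\text{GP-BOX}_n^2)=\Omega(n)$. They noted the upper bound $n^2$, and their third open problem asks whether $\Theta(n)$ is correct. They also quote from Bultman and Maass (1991) that membership queries remove the difficulty in the plane: $\text{LC-MEMB}(\text{GP-BOX}_n^2)=\Theta(\log n)$. We know of no later improvement of the bounds for rectangles in general position.

We prove the following results for fixed $d$.

- For $d\ge6$, both $\mathrm{LC}(\text{GP-BOX}_n^d)$ and $\text{LC-MEMB}(\text{GP-BOX}_n^d)$ are $\Theta(n^d)$ (section 2).
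- $\mathrm{LC}(\text{GP-BOX}_n^2)=\Theta(n)$ (section 3).
- For $d=3,4$, one has $\mathrm{LC}(\text{GP-BOX}_n^d)\le n^{d-1/(d+1)+o(1)}$ (section 4).

The first is our main result. The adversary of Maass and Turán takes its negative counterexamples from a thin ring. In higher dimensions this argument gives $\Omega(n^{d-1})$ for learning without membership queries (see the remark in section 4), and our second result shows that this is sharp in the plane. From dimension six on it is no longer sharp, and membership queries save only a constant factor. With arbitrary hypotheses, the halving algorithm (Littlestone, 1988) needs only $\log_2|\text{GP-BOX}_n^d|=O(\log n)$ counterexamples. The entire cost therefore comes from requiring the hypotheses to be boxes.

Bounds of order $n^d$ are easy when *only* membership queries are allowed, since the learner may have to search for a single point (see, e.g., Zamaraeva, 2016). One equivalence query with hypothesis $\emptyset$ ends such a search. We construct a set that plays the role of $\emptyset$ but is not an admissible hypothesis.

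The passage from such a set to a lower bound is standard. It underlies the approximate fingerprints of Angluin (1990) and the certificates of Hegedüs (1995) and Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins (1996). We also use the classical description of projections of orthonormal bases (Hadwiger, 1940) and several theorems from the geometry of numbers, which are stated where needed.

## 2. Exhaustive search is optimal from dimension six on

**Theorem 1.** For every fixed $d\ge6$ there is a constant $c$ with the following property. For all large $n$ there are a set $S\subseteq X_n^d$ with $|S|\le c$ and a random concept $C\in\text{GP-BOX}_n^d$ such that

a) $S\notin\text{GP-BOX}_n^d$;

b) $S\subseteq C$ always, and $\Pr[x\in C]\le c/n^d$ for every $x\in X_n^d-S$.

Consequently $\text{LC-MEMB}(\text{GP-BOX}_n^d)=\Theta(n^d)$ and $\mathrm{LC}(\text{GP-BOX}_n^d)=\Theta(n^d)$.

**Proof.** We first derive the consequence. The adversary answers all queries as if the target were $S$. By a), every hypothesis has a counterexample. By b), each answer contradicts $C$ with probability at most $c/n^d$. Hence any sequence of fewer than $n^d/c$ answers is consistent with some target.

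The idea of the construction is as follows. The targets are boxes with three sides of order $n$, three sides of order $1/n$, and $d-6$ sides of constant order. They have constant volume, and they all meet a fixed sublattice of codimension two in the same set $S$. They can swing about this sublattice and sweep out a volume of order $n^d$, which gives b). On the other hand, the right angles force every box with trace $S$ on the sublattice to have roughly these side lengths. Such a box contains further lattice points by a theorem of Minkowski type, which gives a).

We choose a small $\delta>0$, then a large $R$, and finally let an integer $m$ tend to infinity. Constants in $O(\cdot)$ depend only on $d$. Constants in $O_*(\cdot)$ may also depend on $\delta$ and $R$.

Let $g_1,g_2$ be the last two standard basis vectors, let $L:=\{g_1,g_2\}^\perp$, and let $\Lambda:=L\cap\mathbf Z^d$. We write $P_U$ for the orthogonal projection onto a subspace $U$. A *tripod* is a triple of unit vectors with sum zero. The indices $1,2,3$ are called *long*, the indices $4,5,6$ *thin*, and the indices $7,\dots,d$ *middle*. For $d=6$, everything concerning middle indices is vacuous.

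**Claim 1.** There is an orthogonal decomposition $L=E\oplus M\oplus F$, with a tripod $v_1,v_2,v_3$ spanning $E$, a tripod $v_4,v_5,v_6$ spanning $F$, and an orthonormal basis $v_7,\dots,v_d$ of $M$, such that the following objects exist for each long $i$ and each middle $l$:

i) rational vectors $f_i,y_i\in L$ such that $y_i=v_{i+3}+\delta v_i+O(\delta^2)$, and such that the vectors $e_i:=f_i+\sqrt2\,y_i$ lie in $E$, with $e_1,e_2$ independent;

ii) rational vectors $z_l\in E\oplus M$ with $z_l=v_l+\delta(v_1-v_2)+O(\delta^2)$;

iii) vectors $w_i=\sqrt{2/3}\,v_i+O(\delta^2)$ in $E$ with $w_i\perp e_i$, and numbers $\beta_i=1/\sqrt3+O(\delta^2)$, such that the three vectors $w_i+\beta_i\varphi$ are orthonormal for every unit vector $\varphi\perp E$.

**Proof of claim 1.** Start with any decomposition and vectors $v_i$ of the required shape. Let $e_i$ be the image of $v_i$ under a fixed quarter turn of $E$. Define real vectors $y_i,f_i,z_l$ by the above formulas without error terms.

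Now replace $f_1,f_2,y_1,y_2$ and the $z_l$ by rational vectors in $L$ at distance at most $\delta^2$. Set $f_3:=-f_1-f_2$ and $y_3:=-y_1-y_2$, and recompute the $e_i$. Redefine $E$ as the span of $e_1,e_2$, and $E\oplus M$ as the span of $E$ and the $z_l$. Gram–Schmidt orthogonalization gives an orthogonal map $I+O(\delta^2)$ of $L$ that takes the old decomposition to the new one. Applying it to the $v_i$ yields i) and ii).

The $e_i$ have sum zero and lengths $1+O(\delta^2)$. Hence the equations $r_j^2+r_k^2=|e_i|^2$, for $\{i,j,k\}=\{1,2,3\}$, have a solution $r_i=1/\sqrt2+O(\delta^2)$. The triangle with vertices $(r_1,0,0),(0,r_2,0),(0,0,r_3)$ is congruent to the triangle with side vectors $e_i$. It has a unit normal $\beta$ with $\beta_i=1/\sqrt3+O(\delta^2)$.

Use this congruence to identify $\beta^\perp$ with $E$, and let $w_i$ be the projection of the $i$th standard basis vector of $\mathbf R^3$ onto $\beta^\perp$. Then $w_i\perp e_i$. The Gram matrix of the $w_i$ is $I-\beta\beta^{\mathsf T}$, which gives the required orthonormality. It also follows that $w_i=\pm\sqrt{2/3}\,v_i+O(\delta^2)$. The three signs agree because $\sum\beta_iw_i=0$, and we negate all $w_i$ if necessary. □

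Let $T:L\to L$ multiply $E$ by $Rm$, $M$ by $R$, and $F$ by $R/m$. Define $\sigma_i$ by $Tv_i=\sigma_iv_i$. Then

$$\det T=R^{d-2},\qquad \prod_{i=1}^d\sigma_i=R^d.$$

For $x\in L$ put $\|x\|:=|T^{-1}x|$. Let

$$K:=\{y\in L \mid |\langle v_i,y\rangle|\le1\text{ for all }i\}.$$

This is a product of two regular hexagons and a cube, and it contains the unit ball of $L$. We will often use that $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$.

The convergents of $\sqrt2$ provide integers $A,A'\in[m,6m]$ and $J,J'$ such that both $\varepsilon:=J-\sqrt2A$ and $\varepsilon':=\sqrt2A'-J'$ lie in $(0,1/m)$. Let $q$ be a common denominator of the rational vectors in claim 1, and require $R\ge q/\delta^2$. For long $i$, define vectors of $\Lambda$ by

$$p_i:=q(Af_i+Jy_i)=q(Ae_i+\varepsilon y_i),$$

$$p_i':=-q(A'f_i+J'y_i)=q(-A'e_i+\varepsilon' y_i).$$

Note that $y_i$ is a positive linear combination of $p_i$ and $p_i'$. Put

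$$D_1:=\{p_1,p_1'\}\cup\{qz_l\}_{l\ge7},\quad D_2:=\{p_2,p_2'\}\cup\{-qz_l\}_{l\ge7},\quad D_3:=\{p_3,p_3'\}.$$

All these vectors have $\|\cdot\|$-norm $O(q/R)=O(\delta^2)$, and together they span $L$. Therefore

$$\text{every point of } L \text{ has } \|\cdot\|\text{-distance } O(\delta^2) \text{ from } \Lambda. \tag{1}$$

The Voronoi cells of $\Lambda$ for this norm have volume 1 and radius $O(\delta^2)$. Hence

$$|\Lambda\cap2TK|\le \mathrm{vol}(3TK)=O(R^{d-2}). \tag{2}$$

For long $i$, use (1) to fix $a_i\in\Lambda$ with $T^{-1}a_i=v_i+O(\delta^2)$.

We now define the targets. Fix orthonormal coordinates in $M$ and in $F$. Choose

$$\psi=\psi_M+\psi_F+\psi_0g_1\in M\oplus F\oplus\mathbf Rg_1$$

with its $d-3$ coordinates independent and uniform in $[-\delta^2,\delta^2]$. Let $\varphi:=(g_2+\psi)/|g_2+\psi|$.

The long normals are $u_i:=w_i+\beta_i\varphi$. To obtain the other normals, apply Gram–Schmidt to the following basis of $E^\perp$, in the given order:

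$$\varphi;\qquad v_l\ \ (l\text{ middle});\qquad \sqrt{2/3}\,v_i+g_1/\sqrt3\ \ (i\text{ thin}).$$

This basis is orthonormal for $\psi=0$, so each vector changes by $O(\delta^2)$. The resulting middle normals lie in $M+\mathbf R\varphi$, and the thin normals are orthogonal to $E\oplus M$. Put

$$B_\psi:=\{x \mid |\langle u_i,x\rangle|\le s_i\text{ for all }i\},$$

where $s_i:=\langle u_i,a_i\rangle$ for long $i$, $s_i:=R$ for middle $i$, and $s_i:=\sqrt{2/3}\,R/m$ for thin $i$. Let $S_\psi:=B_\psi\cap\Lambda$.

**Claim 2.** For every $\psi$,

$$(1-O(\delta^2))\,TK\subseteq B_\psi\cap L\subseteq(1+O(\delta^2))\,TK.$$

Moreover, $a_i\in S_\psi$ and $a_i+p\notin S_\psi$ for all long $i$ and all $p\in D_i$.

**Proof of claim 2.** For $y\in L$ we have $\langle u_i,Ty\rangle=\langle TP_Lu_i,y\rangle$. For large $m$,

$$TP_Lu_i=s_i(v_i+O(\delta^2))\quad\text{for all } i.$$

For long $i$, this follows from $TP_Lu_i=Rm\,w_i+O(R)$ and $s_i=\langle TP_Lu_i,T^{-1}a_i\rangle$. For middle $i$ it follows from $u_i\perp E$, and for thin $i$ from $u_i\perp E\oplus M$. This proves the two inclusions. The point $a_i$ satisfies the $i$th constraint with equality and the others strictly, so $a_i\in S_\psi$.

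For long $i$ we have $u_i\perp e_i$ and $u_i=\sqrt{2/3}\,v_i+g_2/\sqrt3+O(\delta^2)$. Hence $\langle u_i,y_i\rangle=\sqrt{2/3}\,\delta+O(\delta^2)>0$. Similarly, both $\langle u_1,z_l\rangle$ and $\langle u_2,-z_l\rangle$ equal $\sqrt{3/2}\,\delta+O(\delta^2)>0$. Thus $\langle u_i,p\rangle>0$ for all $p\in D_i$, and so $a_i+p\notin B_\psi$. □

The next claim is the central step. Its hypothesis concerns only points of $L$, but its conclusion concerns volume in $\mathbf R^d$.

**Claim 3.** Let $B$ be any box centered at the origin with $B\cap\Lambda=S_\psi$ for some $\psi$. Then $\mathrm{vol}(B)\ge R^d$.

**Proof of claim 3.** In this proof, $u_i$ and $s_i$ denote the normals and half-widths of $B$.

We first match the slabs of $B$ with the vectors $v_i$. By (1) and claim 2, each point of $(1-\delta/2)K$ lies within $O(\delta^2)$ of $T^{-1}S_\psi$. Comparing support functions gives

$$(1-\delta)TK\subseteq\mathrm{conv}(S_\psi)\subseteq B.$$

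For each $i\le d$, choose $b_i\in\Lambda$ with $T^{-1}b_i=(1+\delta)v_i+O(\delta^2)$. By claim 2, $b_i\notin S_\psi$. Hence $\langle u,b_i\rangle>s$ for some slab $\{|\langle u,x\rangle|\le s\}$ of $B$ and a suitable sign of $u$. Here $s>0$, since otherwise $u\perp L$.

The vector $t:=TP_Lu/s$ satisfies $\langle t,y\rangle\le1/(1-\delta)$ on $K$. In particular $|t|\le2$, so the choice of $b_i$ gives $\langle t,v_i\rangle\ge1-O(\delta)$. The set $K$ contains $v_i+y$ for all $y\in L$ with $y\perp v_i$ and $|y|\le1/2$. Together these facts imply $t=v_i+O(\delta)$.

The $2d$ vectors $\pm v_i$ have mutual distances at least 1, so different indices use different slabs. There are exactly $d$ slabs. We can therefore number and orient them so that

$$TP_Lu_i=s_i(v_i+O(\delta)),\qquad i=1,\dots,d. \tag{3}$$

Put $\lambda_i:=s_i/\sigma_i$. By (3), the projection of $u_i$ onto the summand $E$, $M$ or $F$ that contains $v_i$ is $\lambda_i(v_i+O(\delta))$. In particular $\lambda_i\le2$. Projecting (3) onto the summands with larger scale gives

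$$P_Eu_i=O(\delta)\ \ (i\text{ middle or thin}),\qquad P_Mu_i=O(\delta)\ \ (i\text{ thin}). \tag{4}$$

Since the normals form an orthonormal basis, every subspace $U$ satisfies

$$\sum_{i=1}^d(P_Uu_i)(P_Uu_i)^{\mathsf T}=I_U. \tag{5}$$

For $U=E$ this gives $\sum_{i\le3}\lambda_i^2v_iv_i^{\mathsf T}=I_E+O(\delta)$. The three operators $v_iv_i^{\mathsf T}$ of a tripod form a basis of the symmetric operators on its plane, and their sum is $\frac32I$. Hence $\lambda_i^2=2/3+O(\delta)$ for long $i$.

Let $\chi:=(u_1+u_2+u_3)/\sqrt3$. Expanding $v_i$ in the basis $u_1,\dots,u_d$ now yields $v_i=\sqrt{3/2}\,(u_i-\chi/\sqrt3)+O(\delta)$ for long $i$. Equivalently,

$$u_i=\sqrt{2/3}\,v_i+\chi/\sqrt3+O(\delta)\qquad(i\text{ long}). \tag{6}$$

Next we show that $\chi$ is almost orthogonal to $M\oplus F$. This is the purpose of the sets $D_i$. For $p\in D_i$ we have $a_i\in B$ and $a_i+p\notin B$. Since $T^{-1}(a_i+p)=v_i+O(\delta^2)$, equation (3) shows that the only inequality which $a_i+p$ can violate is $\langle u_i,x\rangle\le s_i$. Thus $\langle u_i,p\rangle>0$. It follows that

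$$\langle u_i,y_i\rangle>0\ \ (i\text{ long}),\qquad \langle u_1,z_l\rangle>0>\langle u_2,z_l\rangle\ \ (l\text{ middle}).$$

Insert (6), $y_i=v_{i+3}+O(\delta)$ and $z_l=v_l+O(\delta)$. The inequalities for $z_l$ give $\langle\chi,v_l\rangle=O(\delta)$. Those for $y_i$ give $\langle\chi,v_j\rangle\ge-O(\delta)$ for $j=4,5,6$. These three numbers have sum zero, so each is $O(\delta)$. By (6), the long normals therefore have projections of length $O(\delta)$ onto $M$ and $F$.

Now (4) and (5) with $U=M$ give $\lambda_l^2=1+O(\delta)$ for middle $l$. As $u_l$ is a unit vector, this implies $|P_Fu_l|^2=O(\delta)$. Finally, (5) with $U=F$ gives $\sum_{i=4}^6\lambda_i^2v_iv_i^{\mathsf T}=I_F+O(\delta)$. Hence $\lambda_i^2=2/3+O(\delta)$ for thin $i$.

Thus all $\lambda_i\ge1/2$, and $\mathrm{vol}(B)=\prod2\lambda_i\sigma_i\ge R^d$. □

Van der Corput's extension of Minkowski's theorem says that an origin-symmetric convex body in $\mathbf R^d$ of volume greater than $2^dk$ contains at least $k$ pairs of nonzero integer points (see Cassels, 1959, chapter III). We have $|S_\psi|=O(R^{d-2})$ by (2). So we can fix $R$, independently of $m$, such that

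$$\text{every box } B \text{ as in claim 3 contains a point of } \mathbf Z^d-S_\psi. \tag{7}$$

**Claim 4.** There are a set $S$ and an event $\Psi$ of positive probability such that $S_\psi=S$ for all $\psi\in\Psi$, and

$$\Pr[x\in B_\psi\mid\Psi]=O_*(m^{-d})\quad\text{for all }x\in\mathbf Z^d-S.$$

**Proof of claim 4.** Let $x\in B_\psi$ be an integer point outside $L$, with last two coordinates $j,k$. Expand $x$ in the normals of $B_\psi$. The long part lies in $E+\mathbf R\varphi$. The middle part lies in $M+\mathbf R\varphi$ and has length $O_*(1)$. The thin part has length $O_*(1/m)$. Therefore

$$x=e+\mu+\tau(g_2+\psi)+O_*(1/m)$$

with $e\in E$, $\mu\in M$, $|\mu|=O_*(1)$ and $\tau\in\mathbf R$. The last coordinate shows that $\tau=k+O_*(1/m)$. Hence

$$j=k\psi_0+O_*(1/m),\quad P_Fx=k\psi_F+O_*(1/m),\quad P_Mx=k\psi_M+O_*(1). \tag{8}$$

For large $m$ we have $k\ne0$, since otherwise $j=0$ and $x\in L$. By independence of the coordinates of $\psi$, a fixed $x$ satisfies (8) with probability

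$$O_*\big((m|k|)^{-3}\,|k|^{-(d-6)}\big). \tag{9}$$

For each fixed $k\neq0$, the probability that $k\psi_0$ is within $O_*(1/m)$ of an integer is $O_*(1/m)$, uniformly in $k$. Hence there is a constant $\kappa>0$, depending only on $d,\delta,R$, such that with probability at least $1/2$ every integer point of $B_\psi-L$ has $|k|>\kappa m$.

By (2), the set $S_\psi$ takes only $O_*(1)$ values. So this event contains an event $\Psi$ with $1/\Pr[\Psi]=O_*(1)$ on which $S_\psi$ has a constant value $S$. Conditioned on $\Psi$, only points with $|k|>\kappa m$ can lie in $(B_\psi\cap\mathbf Z^d)-S$. For these points (9) is $O_*(m^{-d})$. □

To finish the proof of theorem 1, translate the grid so that a central grid point is the origin. All boxes $B_\psi$ lie in a ball of radius $\rho=O_*(m)$ about the origin. Choose $m=\Theta(n)$ so that the cube spanned by the grid contains the ball of radius $\sqrt d\,\rho$. Claim 4 gives b), and (2) bounds $|S|$.

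Suppose that some box has trace $S$ on the grid. Shrink it to the smallest box $B$ with the same normals that contains $S$. Since $S=-S$, the box $B$ is centered at the origin. Its half-widths are at most $\rho$, so all its integer points belong to the grid. Hence $B\cap\mathbf Z^d=S$, contradicting (7). This proves a). □

**Remark.** The lower bound also holds for randomized learners. Draw the target as in theorem 1. Answer a hypothesis $H$ with a fixed point of $H\triangle S$ whenever that point is a valid counterexample. For every setting of the learner's coins, the first $t$ answers agree with those for $S$ with probability at least $1-ct/n^d$. Thus success with probability $1/2$ requires $\Omega(n^d)$ queries.

## 3. An optimal learning algorithm in the plane

**Theorem 2.** $\mathrm{LC}(\text{GP-BOX}_n^2)=\Theta(n)$.

**Proof.** The lower bound is theorem 2 of Maass and Turán (1994). For the upper bound, the learner maintains a growing set $K$ of points that lie in almost all consistent concepts. It searches through the rectangles circumscribed about $K$. The main task is to make this search linear in $n$ although $K$ keeps changing.

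Write $X:=X_n^2$ and $u(\theta):=(\cos\theta,\sin\theta)$. For nonempty $K\subseteq X$ and $x\in X$, put

$$\gamma_x(\theta):=\min_{a\in K}\langle x-a,u(\theta)\rangle.$$

This function is $2n$-Lipschitz. The set $O_x:=\{\theta\mid\gamma_x(\theta)>0\}$ is an intersection of open half-circles, so it is an arc or empty. The smallest rectangle with orientation $\theta$ that contains $K$ gives the concept

$$H_\theta(K):=\{x\in X\mid\gamma_x(\theta+j\pi/2)\le0\text{ for }j=0,1,2,3\}.$$

It grows with $K$. Orientations are taken modulo $\pi/2$.

Call an orientation *critical* if it is the direction of a nonzero difference of two grid points. There are $O(n^2)$ critical orientations, and any two are more than $1/(2n^2)$ apart. The critical orientations and the open intervals between them will be called *pieces*. For every $K$, the concept $H_\theta(K)$ depends only on the piece containing $\theta$. Each nonempty concept equals some $H_\theta(K)$ with $|K|\le4$, so there are $O(n^{10})$ concepts.

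Consider the following game. An orientation $\theta$ is *alive* if $H_\theta(K)$ contains no marked point. Initially no point is marked. The player repeatedly chooses an alive orientation $\theta$. The opponent may then mark one point of $H_\theta(K)$, and may afterwards enlarge $K$. The game ends when no orientation is alive. Note that dead orientations stay dead, and that no point is marked twice.

**Claim.** The player has a strategy under which only $O(n)$ points are marked.

**Proof of the claim.** The strategy has rounds $k=0,1,2,\dots$. In round $k$, divide $[0,\pi/2)$ into $2^k$ half-open intervals of length $\ell_k:=2^{-k}\pi/2$, and visit them in turn. In each interval, play alive orientations until one point is marked or no orientation of the interval is alive. Let $N_k\le2^k$ be the number of marks in round $k$.

If $\ell_k<1/(2n^2)$, each interval of round $k$ meets at most three pieces. Every mark kills a whole piece that was alive, so the game ends by round $k+2$. Thus there are $O(\log n)$ rounds.

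Now fix any $k$, and consider the position at the end of round $k+8$. From here on, $K$, $\gamma_x$ and "alive" refer to this position. Suppose that $h$ intervals of round $k$ contain an alive orientation. Then $N_{k+9}\le2^9h$. In bounding $h$ we may assume $h\ge3$.

Choose alive orientations $\theta_1<\dots<\theta_h$, one from each of these intervals, and extend the sequence by $\theta_{i+h}=\theta_i+\pi/2$. The numbers $\alpha_i:=\theta_{i+1}-\theta_{i-1}$ satisfy $\alpha_i\ge\ell_k$ and $\sum_{i=1}^h\alpha_i=\pi$.

Since $\theta_i$ has always been alive, the interval containing it produced a mark in each of the rounds $k,\dots,k+8$. This gives nine distinct marked points. Each such point $x$ lies in $H_\eta(K)$ for some $\eta\ne\theta_i$ in the same interval of round $k$ as $\theta_i$.

Suppose first that $\theta_i<\eta<\theta_{i+1}$. The arc $O_x$ contains no angle congruent to $\eta$ modulo $\pi/2$. So for some $j$ it lies within

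$$\big(\eta+(j-1)\pi/2,\ \eta+j\pi/2\big).$$

As $\theta_i$ and $\theta_{i+1}$ are alive, $O_x$ contains angles congruent to both. These must be $\theta_i+j\pi/2$ and $\theta_{i+1}+(j-1)\pi/2$. The function $\gamma_x$ is positive at these two angles and nonpositive at the ends of the displayed interval. The Lipschitz bound therefore gives

$$|\gamma_x(\theta_i+j\pi/2)|\le2n\ell_k,\qquad|\gamma_x(\theta_i+(j-1)\pi/2)|\le2n\alpha_i.$$

If $\theta_{i-1}<\eta<\theta_i$, the same holds with $j+1$ in place of $j-1$.

There are eight possibilities for $j$ modulo 4 and the sign. So two of the nine points, say $x$ and $x'$, have the same one. Since $\gamma_x(\theta)-\gamma_{x'}(\theta)=\langle x-x',u(\theta)\rangle$, the nonzero integer vector $v_i:=x-x'$ satisfies

$$|\langle v_i,u(\theta_i+j\pi/2)\rangle|\le4n\ell_k,\qquad|v_i|\le8n\alpha_i.$$

We draw three conclusions.

- Every $\alpha_i$ is at least $1/(8n)$. Hence an interval of length $\beta$ contains $O(1+n\beta)$ of the $\theta_i$.
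- Modulo $\pi/2$, the orientation $\theta_i$ is within $O(n\ell_k/|v_i|)$ of the direction of $v_i$.
- At least $h/2$ indices have $\alpha_i\le2\pi/h$, and hence $|v_i|\le t:=16\pi n/h$.

Counting the latter indices according to their vector $v_i$, we get

$$\frac h2\le\sum_{v\in\mathbf Z^2,\ 0<|v|\le t}O\!\left(1+\frac{n^2\ell_k}{|v|}\right)=O\!\left(\frac{n^2}{h^2}+\frac{n^3\ell_k}{h}\right).$$

Thus $h=O(n^{2/3}+n^{3/2}2^{-k/2})$. Summing over the $O(\log n)$ rounds gives

$$\sum_kN_k\le\sum_{2^k\le n}2^k+\sum_{2^k>n}O\big(n^{2/3}+n^{3/2}2^{-k/2}\big)=O(n).\qquad\Box$$

The learner first asks $\emptyset$, and then works in epochs. Let $V$ be the set of concepts consistent with all counterexamples so far, and let $V_0$ be its value at the start of the current epoch. Define

$$K:=\{x\in X\mid\text{fewer than }|V_0|/n\text{ concepts of }V\text{ omit }x\}.$$

This set contains the first positive counterexample. It can only grow during an epoch, because the threshold stays fixed.

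In each epoch the learner plays a new game with the strategy of the claim. It asks the hypotheses $H_\theta(K)$ and treats negative counterexamples as marks, so there are $O(n)$ of them. A positive counterexample lies outside $K$ and removes at least $|V_0|/n$ concepts from $V$. So there are at most $n$ positive counterexamples in an epoch.

The epoch ends when no orientation is alive. At that time every rectangle containing $K$ contains a negative counterexample. Therefore each concept in $V$ omits a vertex of $\mathrm{conv}(K)$. There are $O(n^{2/3})$ vertices, since the edges are distinct integer vectors of total length at most $4n$ (an argument going back to Jarník, 1926). Consequently $|V|=O(n^{-1/3}|V_0|)$.

There are $O(n^{10})$ concepts and $V$ is never empty. Hence the target is found within $O(1)$ epochs. □

## 4. Dimensions three and four

We now show that the conclusion of theorem 1 fails in these two dimensions.

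**Theorem 3.** For $d\in\{3,4\}$, $\mathrm{LC}(\text{GP-BOX}_n^d)\le n^{d-1/(d+1)+o(1)}$.

**Proof.** Call a labeled sample *inconsistent* if no concept agrees with it. We use a bound of Balcázar, Castro, Guijarro, and Simon (2002); see also Chase and Freitag (2020). If every minimal inconsistent sample has at most $s$ points, where $s\ge2$, then $\mathrm{LC}(\mathcal C)=O(s\log|\mathcal C|)$.

To see this, label each point on which more than a fraction $1-1/s$ of the remaining concepts agree. Any $s$ of these labels agree with some concept, so all of them do. Every counterexample to that concept removes at least a fraction $1/s$ of the remaining concepts.

Since $\log|\text{GP-BOX}_n^d|=O(\log n)$, it suffices to bound the size of a minimal inconsistent sample. The two claims below treat samples whose positive points span few and many dimensions, respectively.

**Claim 1.** Let $d\le4$. Let $P\subseteq X_n^d$ be nonempty, and suppose that its affine hull $L$ has dimension at most $d-2$. For every box $B\supseteq P$ there is a concept $C$ with $P\subseteq C\subseteq B\cap L$.

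**Proof of claim 1.** If $\dim L\le1$, then $\mathrm{conv}(P)$ is itself a box. Otherwise $d=4$ and $\dim L=2$, and we take the origin in $L$.

The projections $w_1,\dots,w_4$ of the normals of $B$ onto $L$ satisfy $\sum w_iw_i^{\mathsf T}=I_L$. The symmetric operators on $L$ form a space of dimension three. By Carathéodory's theorem for cones, $I_L=\sum c_iw_iw_i^{\mathsf T}$ with all $c_i\ge0$ and, say, $c_4=0$.

For $0<\tau<1$, the $4\times2$ matrix with rows $\sqrt{(1-\tau)c_i+\tau}\;w_i$ has orthonormal columns. Complete it to an orthogonal matrix. This shows that its rows are the projections onto $L$ of an orthonormal basis of $\mathbf R^4$. Let $B_\tau$ be the smallest box with these normals that contains $P$. Its projected normals are positive multiples of the $w_i$, so $B_\tau\cap L\subseteq B\cap L$.

Along some sequence $\tau\to0$ the bases converge. The limit of the fourth normal is orthogonal to $L$. So the $B_\tau$ converge to a box inside a hyperplane through $L$. Apply one rotation fixing $L$ pointwise, chosen so that this hyperplane contains no grid point outside $L$. For small $\tau$ in the sequence, the rotated $B_\tau$ gives the required concept. □

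The *lattice width* of a convex body $Q$ is the minimum of $\max_Q\xi-\min_Q\xi$ over nonconstant affine functions $\xi$ with integer coefficients. We need two classical facts.

- A convex body whose lattice width exceeds a constant depending only on $d$ contains an integer point (Khinchine's flatness theorem; see Kannan & Lovász, 1988).
- If the integer points of a convex body $Q$ affinely span $\mathbf R^d$, their number is at most $d!\,\mathrm{vol}(Q)+d$ (Blichfeldt, 1921). Since then $\mathrm{vol}(Q)\ge1/d!$, their number is $O(\mathrm{vol}(Q))$.

**Claim 2.** Let $a_1,\dots,a_d\in X_n^d$ be affinely independent, and put $T_x:=\mathrm{conv}\{a_1,\dots,a_d,x\}$. Let $N\subseteq X_n^d$ lie strictly on one side of the hyperplane through the $a_i$. If $y\notin T_x$ for all distinct $x,y\in N$, then $|N|\le n^{d-1/(d+1)+o(1)}$.

**Proof of claim 2.** Let $h$ be the affine function that vanishes at the $a_i$, is positive on $N$, and satisfies $h(\mathbf Z^d)=\mathbf Z$. Its coefficients are bounded by $n^{O(1)}$. Put $W:=n^{1/(d+1)}$. Call $x\in N$ *narrow* if $T_x$ has lattice width at most $W$, and *wide* otherwise.

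For narrow $x$ there is a nonconstant integer affine function $\xi$ with $\xi(x)=0$ and $|\xi(a_i)|\le W$ for all $i$. The tuple $(\xi(a_i))_i$ is nonzero and has $O(W^d)$ possible values. Fix one value, and one integer affine function $\xi_0$ that attains it. Every other such function differs from $\xi_0$ by an integer multiple of $h$. So each corresponding narrow point $x$ satisfies $h(x)\mid\xi_0(x)$.

Choose a coordinate direction in which $h$ has slope $\alpha\ne0$, and let $\alpha'$ be the slope of $\xi_0$ in this direction. The function $\Delta:=\alpha\xi_0-\alpha'h$ is constant on lines in this direction. It is determined by this property and its values $\alpha\xi_0(a_i)$ at the $a_i$. Hence it is not identically zero, and by Cramer's rule $|\Delta|\le n^{O(1)}$ on the grid.

At most $n^{d-1}$ grid points have $\Delta=0$. On a line with $\Delta\ne0$, the function $h$ is injective and $h(x)$ must divide $\Delta$. By the divisor bound, this leaves $n^{o(1)}$ points on the line. Altogether there are at most $W^dn^{d-1+o(1)}$ narrow points.

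To count the wide points, choose affine functions $\mu_1,\dots,\mu_d$ with sum 1 such that $\mu_i(a_i)=1$ and $\mu_i(a_j)=0$ for $j\ne i$. Put

$$z(x):=(\mu_1(x),\dots,\mu_d(x))/h(x).$$

This is a projective bijection from $\{h>0\}$ onto $\{\sum z_i>0\}$. It satisfies $\sum z_i=1/h$, and the Jacobian of its inverse is a constant multiple of $h^{d+1}$. The barycentric coordinate of $y$ at the vertex $a_i$ of $T_x$ equals $h(y)(z_i(y)-z_i(x))$. So for $h(y)>0$,

$$y\in T_x\iff z(y)\ge z(x)\text{ coordinatewise}.$$

Split $N$ into $O(\log n)$ classes of the form $H\le h<2H$, and fix one class. Let $\eta:=c_0/W$, where $c_0$ is a large constant. Tile $z$-space by half-open cubes of side $\eta/H$. Call a cube *occupied* if it contains $z(x)$ for a wide point $x$ of the class.

If $Q$ is occupied by $x$, then all translates $Q+k(\eta/H)(1,\dots,1)$ with integer $k\ge1$ have their preimages in $T_x$. None of them is occupied, so different occupied cubes have different translates. On $Q$ and its first $\lfloor1/\eta\rfloor$ translates we have $h=\Theta(H)$, so their preimages have comparable volumes. Since $T_x\subseteq[0,n-1]^d$, we obtain

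$$\sum_{Q\text{ occupied}}\mathrm{vol}(z^{-1}Q)=O(\eta n^d). \tag{10}$$

Let $Q$ be occupied by $x$, and let $x_0$ be the preimage of its lowest corner. Then $T_{x_0}\supseteq T_x$ and $h(x_0)\ge H$. Shrink $T_{x_0}$ towards $x_0$ by the factor $\eta/2$. Every point $y$ of the resulting simplex satisfies $z(y)\ge z(x_0)$ and

$$\sum_i\big(z_i(y)-z_i(x_0)\big)=\frac1{h(y)}-\frac1{h(x_0)}\le\frac\eta H.$$

Thus the convex body $z^{-1}\overline Q$ contains a simplex of lattice width at least $\eta W/2=c_0/2$.

Given any hyperplane, shrink this simplex by the factor $1/3$ towards a vertex farthest from the hyperplane. The result misses the hyperplane, and it contains an integer point by the flatness theorem. Hence the integer points of $z^{-1}\overline Q$ affinely span $\mathbf R^d$.

By Blichfeldt's bound and (10), each class has $O(n^d/W)$ wide points. The choice of $W$ now gives the claim. □

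Consider a minimal inconsistent sample, with positive points $P$ and negative points $N$. The set $P$ is nonempty, because $\emptyset$ is a concept. By minimality it contains no three collinear points, so $|P|\le2n^{d-1}$.

For each $x\in N$, some box $B_x$ agrees with the sample except at $x$. Then $B_x\supseteq\mathrm{conv}(P\cup\{x\})$, and $B_x$ contains no other point of $N$. Let $L$ be the affine hull of $P$.

If $\dim L\le d-2$, then $N\subseteq L$. Otherwise claim 1, applied to $B_x$ for some $x\in N-L$, would give a concept that agrees with the whole sample. So in this case $|N|\le n^{d-2}$.

If $\dim L\ge d-1$, choose $d$ affinely independent points of $P$. Their hyperplane contains at most $n^{d-1}$ grid points, and claim 2 applies to the points of $N$ on each side of it. This proves theorem 3. □

**Remark.** For every fixed $d\ge2$, the ring argument of Maass and Turán extends to give $\mathrm{LC}(\text{GP-BOX}_n^d)=\Omega(n^{d-1})$. Let $P$ consist of the grid points within distance $r:=n/(4\sqrt d)$ of the center. Take as target a uniformly rotated concentric cube of half-side $r$.

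A hypothesis that misses a point of $P$ receives that point, which excludes no target. A box containing $P$ contains a concentric cube of half-side $r-O(1)$, and hence a grid point at distance at least $\sqrt d\,r-O(1)$ from the center. This point is given as a negative counterexample. It can lie in the target only if it is within $O(1)$ of a corner, which has probability $O(n^{1-d})$.

## 5. Open problems

1. Is $\mathrm{LC}(\text{GP-BOX}_n^5)=\Theta(n^5)$? By the results above, the least $d\geq 2$ for which exhaustive search is optimal up to a constant factor is five or six.
2. What is the order of $\mathrm{LC}(\text{GP-BOX}_n^d)$ for $d=3,4$? Section 4 places it between $n^{d-1}$ and $n^{d-1/(d+1)+o(1)}$.
3. Is $\text{LC-MEMB}(\text{GP-BOX}_n^d)$ polynomial in $\log n$ for any of $d=3,4,5$?
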